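# Reconstructing Individual Records from Late Fusion of Gaussian Kernel Regressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Late fusion lets hospitals learn from one another by exchanging fitted summaries in place of patient records. To fuse nuisance parameters, Bhattacharya, Chen and Liang (2025) have each site transmit its Gaussian Nadaraya–Watson estimator on a grid, and describe this as privacy-preserving. We ask whether the records can be computed from that message. We consider $n$ i.i.d. records whose covariate density is bounded above and below on $[0,1]^p$, with $p\ge2$ fixed. Outcomes have conditional variance bounded below and conditional fourth moment bounded above. For bandwidth $h\ge n^{-1/p}\log^3n$, grid mesh $\Delta\ge h^2$ and $b\ge\log n$ bits of precision, the answer depends on $\kappa=n^{-1/p}\min\{1/\Delta,\sqrt b/h\}$. If $\kappa\to\infty$, a polynomial-time algorithm that knows none of the records recovers, with high probability, all but a vanishing fraction of them. Its covariate error is $o(n^{-1/p})$ and its outcome error is $o(1)$. If $\kappa\to0$ and the regression errors are Gaussian, the rounded message asymptotically cannot distinguish a given outcome from a fresh draw, even when all covariates are known.

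## 1 Introduction

Multi-site medical studies often operate under rules that forbid moving patient records. Late fusion is designed for this setting: each site fits its own model, and a central server combines the fits. The privacy argument is that the server sees only summaries. That argument needs examination when the summary is an entire nonparametric curve.

Bhattacharya, Chen and Liang (2025), henceforth BCL, show that fusing nuisance parameters can improve semiparametric multi-task estimation. In their Section 2.4, each site evaluates a kernel regression with bandwidth $h$ on an $h^2$-covering of the covariate space and transmits the values. Their implementation uses the Gaussian kernel. Each value averages about $nh^p$ outcomes, with weights that depend on covariates the server never sees. We determine when the server can nevertheless recover the covariates and outcomes.

Earlier reconstruction results do not answer this question. The attacks of Dinur and Nissim (2003) and Kasiviswanathan et al. (2013) recover a sensitive attribute from statistics whose weights are known. Super-resolution methods recover unknown locations from linear measurements of a sum of point sources (Candès and Fernandez-Granda, 2013; Bernstein and Fernandez-Granda, 2019). The closest work we know is Barzilai et al. (2025). For linear kernel expansions, they prove that more than $n(p+2)$ exact evaluations at random points identify the training inputs, through the global minimizers of a nonconvex loss. Their theorem bounds neither running time nor precision, and it does not cover ratios of kernel sums. Such ratios appear in the extraction of attention weights (Bhattamishra et al., 2026; Kim and Kim, 2026), but there the attacker supplies the tokens being averaged. Cairney-Leeming et al. (2026) establish a reconstruction threshold of a different kind, in the privacy budget of differentially private mechanisms.

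**Summary of our contributions.** Under Assumptions 3.1 and 3.2, which formalize the conditions in the abstract, we prove the following.

(i) When $\kappa$ and $n$ are large, one message suffices to reconstruct nearly all records in polynomial time (Theorem 3.1). Outcomes may be binary, and neither the covariate density nor the regression function need be smooth.

(ii) For Gaussian errors, the condition on $\kappa$ is necessary up to a constant factor, even with unlimited computation and known covariates (Theorem 3.2).

(iii) With BCL's grid, a rate-optimal bandwidth, boundedly many sites and $p\ge5$, the critical precision has order $n^{8/(p(p+4))}$ bits. Randomized rounding to $O(\log n)$ bits protects individual records and has a negligible effect on the fused estimator (Corollary 3.1).

Section 2 describes the algorithm, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Material.

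## 2 Methods

### 2.1 General framework

Fix one site, and let $Z_i=(X_i,Y_i)$, $i\le n$, be the records in its training fold. Up to sign, the vector transmitted in BCL is
$$
\hat\mu(t)=\frac{\sum_iY_i\,e^{-|X_i-t|^2/(2h^2)}}{\sum_ie^{-|X_i-t|^2/(2h^2)}},\qquad t\in\mathcal T .
$$
The server knows $n$, $h$ and $\mathcal T$. A *$b$-bit message* is any $\tilde\mu$ with $\max_{\mathcal T}|\tilde\mu-\hat\mu|\le2^{-b}$. The main example is rounding with an offset $U\in[0,1)$:
$$
\tilde\mu(t)=2^{-b}\lfloor2^b\hat\mu(t)+U\rfloor. \tag{2.1}
$$
Ordinary rounding has $U=1/2$. For $b=\infty$ we set $\tilde\mu=\hat\mu$.

A pair $(x,y)$ is *$\epsilon$-close* to $Z_i$ if $|x-X_i|\le\epsilon n^{-1/p}$ and $|y-Y_i|\le\epsilon$. Here $n^{-1/p}$ is the typical distance between neighbouring covariates. A list of pairs is an *$\epsilon$-reconstruction* if some one-to-one matching of records to $\epsilon$-close entries leaves at most $\epsilon n$ records and at most $\epsilon n$ entries unmatched.

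**Example 2.1.** Suppose the covariates form a product set and the outcome depends only on the first coordinate. The other coordinates then contribute a common factor to the numerator and denominator, and cancel from $\hat\mu$. A reconstruction theorem must therefore rule out common factors, including approximate ones.

### 2.2 The reconstruction algorithm

For a point $a$, put $x_i=(X_i-a)/h$. For $z=u+\mathrm iv\in\mathbb C^p$, define
$$
F(z)=(F_0,F_1)(z)=\sum_i(1,Y_i)\,e^{z\cdot x_i-|x_i|^2/2},\qquad w(z)=e^{-|u|^2/2}.
$$
Then $\hat\mu(a+hu)=F_1(u)/F_0(u)$, and
$$
wF(z)=\sum_i(1,Y_i)\,k_i(z),\qquad k_i(z)=e^{-|u-x_i|^2/2+\mathrm iv\cdot x_i}. \tag{2.2}
$$
Thus $wF$ is a windowed Fourier transform of the data. We estimate $F$ by fitting a ratio of polynomials to the message, with a penalty on their size in $\mathbb C^p$, and then invert the transform.

Write $\mathbb B_r$ for the closed ball of radius $r$ about $0$ in $\mathbb C^p$, and $\operatorname{avg}$ for a normalized Lebesgue integral. Given tuning constants $\alpha,A,R$, set
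$$
N=nh^p,\quad \rho=N^{1/p},\quad V=\rho/\alpha^2,\quad B=A\rho,\quad m=\lceil R^2B^2\rceil,
$$
and let $\|P\|_*^2=N^{-1}\operatorname{avg}_{\mathbb B_B}|wP|^2$.

**Algorithm 1 (Reconstruction from one message).**

i. Partition $\mathbb R^p$ into cubic *cells* of side $\alpha n^{-1/p}$. Group them into equal cubic *blocks* of side between $hV/(2\sqrt p)$ and $hV/\sqrt p$. Keep the blocks whose centre $a$ lies in $[0,1]^p$ at distance at least $3Bh$ from the boundary. Perform steps ii–iv for each kept block, in the coordinates $x=(X-a)/h$.

ii. Let $\mathcal S=\{(t-a)/h:t\in\mathcal T,\ |t-a|\le Bh/2\}$. Among pairs $P=(P_0,P_1)$ of real polynomials of degree at most $m$ with $P_0(0)=N$, let $\hat P$ minimize
$$
\Psi(P)=\|P\|_*^2+R^m\sum_{u\in\mathcal S}\{P_1(u)-\tilde\mu(a+hu)P_0(u)\}^2 .
$$

iii. Let $\hat G=\operatorname{clip}(w\hat P)$, where $\operatorname{clip}$ is projection onto the ball of radius $\alpha^{-p}\sqrt N$ in $\mathbb C^2$. For each cell $I$ of the block, with centre $x_I$, put $\chi_I(v)=\int_Ie^{-\mathrm iv\cdot x}dx$ and
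$$
\hat H_I=\operatorname*{avg}_{|u-x_I|\le1}\ (2\pi)^{-p}\int_{|v|\le V}\hat G(u+\mathrm iv)\chi_I(v)\,dv\ \in\mathbb R^2 .
$$

iv. Output $(a+hx_I,\ \hat H_{I,1}/\hat H_{I,0})$ for every cell with $\hat H_{I,0}>\alpha^{1/4}$.

**Remark 2.1 (Origin of the method).** Step ii is linear least squares. Clearing the denominator in a rational fit goes back to Levy (1959). The role of common zeros is familiar from blind channel identification (Xu et al., 1995). Our analysis shows that, on most complex lines, $\hat P$ is nearly a holomorphic multiple of $F$. The penalty bounds the multiplier on a disc of radius $B/2$, which makes it nearly constant at the smaller scale $V$.

## 3 Theoretical results

### 3.1 Main results

Fix $p\ge2$ and $M\ge1$.

**Assumption 3.1 (Data).** The records are i.i.d. The covariate has a density $f$ on $[0,1]^p$ with $1/M\le f\le M$. Almost surely, $E[Y^4\mid X]\le M$ and $\operatorname{Var}(Y\mid X)\ge1/M$.

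The density condition is the one in BCL's nuisance analysis. Some variation in the outcomes is needed, since constant outcomes give a constant message. We write $\mu(x)=E[Y\mid X=x]$.

**Assumption 3.2 (Message).** We have $n^{-1/p}\log^3n\le h\le1$, $h^2\le\Delta\le1$ and $\log n\le b\le\infty$. The set $\mathcal T\subset[0,1]^p$ has at most $M\Delta^{-p}$ points, and every point of the cube is within distance $\Delta$ of $\mathcal T$.

BCL's choice is $\Delta=h^2$. Define
$$
\kappa=n^{-1/p}\min\{1/\Delta,\ \sqrt b/h\}.
$$
The grid resolves frequencies up to order $1/\Delta$. The Gaussian kernel damps frequencies beyond order $\sqrt b/h$ to below the rounding level. So $\kappa$ compares the highest available frequency with the frequency $n^{1/p}$ that separates individuals.

**Theorem 3.1 (Reconstruction).** *For every $\epsilon\in(0,1/2)$ there are constants $\alpha,A,R,\kappa_0,n_0$, depending only on $(p,M,\epsilon)$, with the following property. Suppose Assumptions 3.1 and 3.2 hold, $n\ge n_0$ and $\kappa\ge\kappa_0$. Then, with probability at least $1-\epsilon$, Algorithm 1 applied to a $b$-bit message returns an $\epsilon$-reconstruction in time polynomial in $n$.*

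The errors $\tilde\mu-\hat\mu$ may depend arbitrarily on the data. The degree of the polynomial running time does not depend on $\epsilon$, so we may let $\epsilon\to0$ slowly when $\kappa\to\infty$. For binary outcomes, rounding the output gives each matched outcome exactly.

The next result shows that the condition on $\kappa$ has the right order. Here $d_{\rm TV}$ is the total variation distance between laws.

**Theorem 3.2 (Converse).** *Suppose Assumptions 3.1 and 3.2 hold and $Y_i=\mu(X_i)+\sigma\xi_i$, with $\xi_i$ standard normal and independent of $X_i$. Let $\tilde\mu$ be given by (2.1) with any fixed $U$. Let $Y_i'=\mu(X_i)+\sigma\xi_i'$, where $\xi_i'$ is a fresh standard normal variable. There are $C,n_0$, depending only on $(p,M)$, such that for $n\ge n_0$ and every $i$,*
$$
d_{\rm TV}\big((X_{1:n},\tilde\mu,Y_i),\ (X_{1:n},\tilde\mu,Y_i')\big)\le C\kappa^{p/2}.
$$
*Consequently, for $\epsilon\le1/2$, any procedure given $\tilde\mu$, all covariates and the population law returns an $\epsilon$-reconstruction with probability at most $C(\epsilon+\kappa^{p/2})$.*

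At the cost of a factor $\sqrt b$, a standard entropy argument protects whole records without Gaussian errors.

**Proposition 3.1.** *Suppose Assumptions 3.1 and 3.2 hold and $b<\infty$. Let $\tilde\mu$ be given by (2.1), with $U$ uniform and independent of the data, and let $Z'$ be a fresh record. There are $C,n_0$, depending only on $(p,M)$, such that for $n\ge n_0$ and every $i$,*
$$
d_{\rm TV}\big((U,\tilde\mu,Z_i),\ (U,\tilde\mu,Z')\big)\le C\sqrt b\,\kappa^{p/2}.
$$

### 3.2 Example: partial linear model

In BCL's partial linear model, each of $K$ sites transmits kernel regressions of both the outcome $Y$ and the treatment $T$ on $X$. The bandwidth $h\asymp(nK)^{-1/(p+4)}$ balances, up to logarithms, the pooled stochastic error and the bias in their Theorem 3.2. Define
$$
K_*=n^{(4-p)/(2p)},\qquad b_*=n^{8/(p(p+4))}K^{-2/(p+4)}.
$$

**Corollary 3.1.** *Let $h\asymp(nK)^{-1/(p+4)}$ and $1\le K\le n^\beta$ for a fixed $\beta<4/p$. Suppose Assumption 3.2 holds with $\Delta=h^2$, and that $(X,Y)$ and $(X,T)$ satisfy Assumption 3.1. For any given site, the following hold as $n\to\infty$.*

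1. *If $K/K_*\to\infty$ and $b/b_*\to\infty$, then with probability tending to one the server recovers all but $o(n)$ triples $(X_i,T_i,Y_i)$ in polynomial time. The errors are $o(n^{-1/p})$ in $X_i$ and $o(1)$ in $T_i$ and $Y_i$.*
2. *If $K/K_*\to0$ or $b/b_*\to0$, the total variation bound of Theorem 3.2 tends to zero for each rounded message whose regression errors are Gaussian.*
3. *With $b=\lceil6\log_2n\rceil$ and a uniform offset, the bound of Proposition 3.1 tends to zero for each message. For equal task weights and given tuning parameters, this rounding eventually changes every value of BCL's fused nuisance estimator by at most $1/(nK)$.*

For $p\ge5$, the condition $K/K_*\to\infty$ is automatic. For $p=8$, the dimension of BCL's simulations, $b_*=n^{1/12}K^{-1/6}$. Adding sites reduces the bandwidth, and so makes each site's records easier to recover.

## 4 Discussion

Keeping records on local servers does not by itself keep them private. For Gaussian kernel regression, disclosure depends on the grid mesh and on digits far below the statistical error. These digits can be discarded at negligible cost.

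Our results are asymptotic, with $p$ fixed. The constant $\kappa_0$ from our proof is exponential in a power of $1/\epsilon$, and we make no claim about performance at the sample sizes in BCL's experiments. The protection bounds concern one message and average over the data, in the spirit of noiseless privacy (Bhaskar et al., 2011). They do not give differential privacy; see Hall et al. (2013) for private release of functions. Finally, the sharp converse concerns Gaussian outcomes. For binary outcomes, or for recovery of covariates alone, we leave open the range $b^{-1/p}\lesssim\kappa\lesssim1$.

# Supplementary Material

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may change between occurrences. They depend only on $(p,M)$, and in particular not on $\alpha$, $A$ or $R$.

Let $\mathcal E_X$ be the event that every ball of radius $h/4$ centred in $[0,1]^p$ contains between $cN$ and $CN$ covariates. Let $\mathcal E=\mathcal E_X\cap\{\max_i|Y_i|\le n\}$. Apply Chernoff's bound to a partition into $O(h^{-p})$ equal cubes of diameter at most $h/4$, and Markov's inequality to the $Y_i^4$. Since $N\ge\log^6n$, this gives $P(\mathcal E^c)\le1/n$.

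## A Proof of Theorem 3.1

We choose $R\ge2$ first, then $\alpha\in(0,1)$, then $A\ge4/\alpha^2$, and finally $\kappa_0$ and $n_0$. The definition of $\kappa$ and the condition $\Delta\ge h^2$ give
$$
Bh\le A/\kappa,\qquad \Delta/h\le A/(\kappa B),\qquad b\ge\kappa^2B^2/A^2. \tag{A.1}
$$
We may therefore assume $\log^3n\le B\le1/h\le\sqrt n$. Fix a kept block. In its coordinates, the covariate cube contains the real ball of radius $3B$, and each $x_i$ has density at most $Mh^p$.

### A.1 Properties of the random function $F$

On $\mathcal E_X$, for $|u|\le2B$,
$$
\sum_i|k_i|\ge\sum_i|k_i|^2\ge cN,\qquad \sum_i(1+|u-x_i|^2)|k_i|\le CN. \tag{A.2}
$$
Hence $\gamma:=N/F_0(0)$ lies in $[c,C]$. Also $|wF_0|\ge\sum_i|k_i|\cos\{v\cdot(x_i-u)\}$. So there is $c_1=c_1(p,M)>0$ such that, on $\mathcal E_X$,
$$
|wF_0(u+\mathrm iv)|\ge cN\qquad\text{for }|u|\le2B,\ |v|\le c_1. \tag{A.3}
$$

Put $\bar G=E[wF]$. For fixed $u$, this is the Fourier transform of $Nf(a+hx)(1,\mu(a+hx))e^{-|u-x|^2/2}$. Moreover, $nE|(1,Y_1)k_1|^j\le CN$ for $j=2,4$. Plancherel's theorem and Rosenthal's inequality give
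$$
\int|\bar G(u+\mathrm iv)|^2dv\le CN^2,\qquad E|wF(z)-\bar G(z)|^4\le CN^2. \tag{A.4}
$$
In particular, for $r\ge\rho$,
$$
\operatorname{avg}_{\mathbb B_r}|\bar G|^2\le CN^2r^{-p},\qquad E\operatorname{avg}_{\mathbb B_r}|wF|^2\le CN. \tag{A.5}
$$

Let $\tau=\exp(-\log^3n)$. Call a unit vector $\omega\in\mathbb C^p$ *good* if $|wF(\zeta\omega)|>\tau$ for all $\zeta\in\mathbb C$ with $|\zeta|\le B$.

**Lemma A.1.** *For each unit vector $\omega$, $P(\mathcal E,\ \omega\text{ is not good})\le1/n$.*

*Proof.* We first show that, for $|z|\le B+1$,
$$
P(\mathcal E,\ |wF(z)|\le2\tau)\le CN\tau^2n^{-10}. \tag{A.6}
$$
By (A.3), we may assume $|v|\ge c_1$.

*The denominator.* Write $x-u=t\,v/|v|+y$ with $y\perp v$, and let $\Gamma=\{x:|t|\le1,\ 1\le|y|\le2\}$. Since $p\ge2$, this set contains a ball of radius $1/4$. On $\mathcal E_X$ it therefore contains some $x_i$.

Fix $i$ and condition on the other covariates. The event $|wF_0|\le2\tau$ confines $k_i$ to a fixed disc of radius $2\tau$. For $x_i\in\Gamma$ we have $|k_i|\ge e^{-5/2}$, so $\arg k_i=v\cdot u+|v|t$ lies in an arc of length $C\tau$. This confines $t$ to a set of measure at most $C\tau(1+1/|v|)\le C\tau$. Given $t$, the modulus $|k_i|=e^{-(t^2+|y|^2)/2}$ confines $|y|$ to an interval of length $C\tau$. Summing over $i$ gives
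$$
P(\mathcal E_X,\ |wF_0|\le2\tau)\le CN\tau^2 .
$$

*The numerator.* Condition on covariates in $\mathcal E_X$. For real $y$, Assumption 3.1 gives $E[(Y-y)^2\mid X]\ge1/M$ and $E[(Y-y)^4\mid X]\le C\,E[(Y-y)^2\mid X]^2$. The Paley–Zygmund inequality yields
$$
P\{|Y-y|^2<1/(2M)\mid X\}\le1-c.
$$
Taking real parts extends this bound to complex $y$.

Choose $J\le C\log n$ with $(1-c)^J\le n^{-10}$. For each $j\le J$, choose a covariate $x_{i_j}$ whose distance from $u$ is within $1/4$ of $6\log n+j$. These exist on $\mathcal E_X$, and they satisfy
$$
|k_{i_{j+1}}|\le n^{-3}|k_{i_j}|,\qquad |k_{i_J}|\ge e^{-C\log^2n}\ge2n^2\tau .
$$
Condition also on all outcomes other than $Y_{i_1},\dots,Y_{i_J}$. If $|wF_1|\le2\tau$ and $\max_i|Y_i|\le n$, then for every $j$,
$$
|Y_{i_j}-y_j|\le\frac{2\tau+n\sum_{l>j}|k_{i_l}|}{|k_{i_j}|}\le\frac3{n^2},
$$
where $y_j\in\mathbb C$ is determined by the conditioning and by $Y_{i_1},\dots,Y_{i_{j-1}}$. Revealing the $J$ outcomes in order bounds the conditional probability by $(1-c)^J$. This proves (A.6).

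On $\mathcal E$, the function $wF$ is $n^3$-Lipschitz on $\mathbb B_{B+1}$, because $|\nabla k_i|\le2+|u|$. If $\omega$ is not good, the set $\{|\zeta|\le B+1:|wF(\zeta\omega)|\le2\tau\}$ thus has area at least $\pi\tau^2n^{-6}$. By (A.6), Fubini's theorem and Markov's inequality, the required probability is at most $C(B+1)^2Nn^{-4}\le1/n$. ∎

**Lemma A.2.** *For $|z|\le B$,*
$$
E\Big[1_{\mathcal E}\log^+\frac{\sqrt N}{|wF(z)|\vee\tau}\Big]\le C .
$$

*Proof.* Condition on covariates in $\mathcal E_X$. By (A.2), either the real or the imaginary part of $wF_1$ has variance at least $cN$. Since $|k_i|\le1$, the third absolute central moments of its summands add up to at most $C$ times that variance. The Berry–Esseen theorem gives $P(|wF|\le t\mid X_{1:n})\le C(1+t)/\sqrt N$. Integrating against $dt/t$ over $[\tau,\sqrt N]$ gives $C+CN^{-1/2}\log(\sqrt N/\tau)$. This is bounded because $\sqrt N\ge\log^3n$. ∎

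### A.2 Two deterministic lemmas

The first lemma is a version, for nets, of a bound of Coppersmith and Rivlin (1992).

**Lemma A.3.** *There is a constant $C_p$ with the following property. Let $\ell\ge1$, and let $\mathcal S$ be a finite subset of the real ball of radius $B/2$. Suppose every real $u$ with $|u|\le B/4$ is within $B/(C_p\ell)$ of $\mathcal S$. Then every real polynomial $Q$ of degree at most $\ell$ satisfies $\max_{\mathbb B_B}|Q|\le C_p^\ell\max_{\mathcal S}|Q|$.*

*Proof.* Rescale to $B=1$, assume $Q\ne0$, and let $Q_*$ be the maximum of $|Q|$ on the real ball of radius $1/8$. The Bernstein–Walsh inequality gives $\max_{|\zeta|\le r}|g|\le(2r+1)^\ell\max_{[-1,1]}|g|$ for univariate $g$ of degree at most $\ell$. Applying it in each variable on an inscribed cube gives $\max_{\mathbb B_1}|Q|\le C_0^\ell Q_*$, with $C_0=C_0(p)$.

Choose an integer $j$ with $C_0(15/16)^j<(63/64)^j$, and put $W(u)=Q(u)(1-|u|^2)^{j\ell}$. The maximum $W_*$ of $|W|$ on the real unit ball is at least $(63/64)^{j\ell}Q_*$. By the choice of $j$, it is attained at some $u_*$ with $|u_*|<1/4$.

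Bernstein's derivative inequality, applied on segments of half-length $1/2$, gives $|\nabla W(u)|\le2(2j+1)\ell\,W_*$ for $|u|\le1/2$. If $C_p\ge4(2j+1)$, the point of $\mathcal S$ nearest to $u_*$ has $|Q|\ge|W|\ge W_*/2$. Enlarging $C_p$ finishes the proof. ∎

The second lemma uses the $\bar\partial$-correction familiar from corona problems (Hörmander, 1967).

**Lemma A.4.** *Let $\phi,\psi$ be $\mathbb C^2$-valued and holomorphic near the disc $|\zeta|\le B$. Suppose that $|\phi|\ge d>0$, $|\phi'|\le D$ and $|\phi_0\psi_1-\phi_1\psi_0|\le\eta$ on this disc. Then some holomorphic $q$ on $|\zeta|<B$ satisfies*
$$
|\psi-q\phi|\le\eta\,(d^{-2}+2BDd^{-3})\,|\phi| .
$$

*Proof.* Let $q_0=\langle\psi,\phi\rangle/|\phi|^2$, with the inner product linear in its first argument. Then $|\psi-q_0\phi|=|\phi_0\psi_1-\phi_1\psi_0|/|\phi|\le\eta/|\phi|$. Differentiation gives $\bar\partial q_0=\langle\psi-q_0\phi,\phi'\rangle/|\phi|^2$, so $|\bar\partial q_0|\le\eta Dd^{-3}$. Let $q$ be the Cauchy integral of $q_0$ over the boundary circle. The Cauchy–Pompeiu formula gives $|q-q_0|\le2B\sup|\bar\partial q_0|$. ∎

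### A.3 Recovery of the numerator and denominator

**Proposition A.1.** *Let $\delta\in(0,1)$, and let $\mathbf z$ be uniform on $\mathbb B_{2V}$ and independent of the data and message. For suitable $R=R(p,M)$ and $A=A(p,M,\alpha,\delta)$, and all sufficiently large $\kappa$ and $n$,*
$$
P\big(\mathcal E,\ |\hat P(\mathbf z)-\gamma F(\mathbf z)|>\delta\gamma|F(\mathbf z)|\big)\le\delta .
$$

*Proof.* Work on $\mathcal E$. Each of $n$, $1/\tau$, $e^{B^2}$ and $|\mathcal S|\le Mn^2$ is at most $e^m$. We absorb fixed powers of these quantities into factors $C^m$.

*Step 1: a feasible pair.* We have $|F(z)|\le2n^2e^{|z|^2/2}$. Let $P^*$ be the Taylor polynomial of $\gamma F$ of degree $m$ at $0$, so that $P_0^*(0)=N$. Cauchy's estimate for $\zeta\mapsto F(\zeta z)$ on $|\zeta|\le R$ gives
$$
\max_{\mathbb B_B}|P^*-\gamma F|\le Cn^2e^{R^2B^2/2}R^{-m}\le(C/R)^m. \tag{A.7}
$$
By (A.1), $2^{-b}\le R^{-m}$ for large $\kappa$. Since $F_1=\hat\mu F_0$ at real points, the residuals $P_1^*-\tilde\mu P_0^*$ have modulus at most $(C/R)^m$ on $\mathcal S$. Their total contribution to $\Psi$ is at most $(C/R)^m\le1$ for large $R$. Therefore
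$$
\Psi(\hat P)\le\Psi(P^*)\le C(1+\|F\|_*^2)\le Cn^4,\qquad E[1_{\mathcal E}\|\hat P\|_*^2]\le C, \tag{A.8}
$$
where the expectation bound uses (A.5).

*Step 2: the two pairs are nearly proportional.* By (A.8), the residuals of $\hat P$ on $\mathcal S$ are at most $C^mR^{-m/2}$. The sub-mean value inequality for $|\hat P|^2$ gives $|\hat P|\le C^m$ on $\mathbb B_{B/2}$. Thus
$$
\hat P_1P_0^*-\hat P_0P_1^*=(\hat P_1-\tilde\mu\hat P_0)P_0^*-\hat P_0(P_1^*-\tilde\mu P_0^*)
$$
has modulus at most $C^mR^{-m/2}$ on $\mathcal S$.

By (A.1), Lemma A.3 applies with $\ell=2m$ for large $\kappa$. Apply it to this polynomial and to $\hat P_0$ and $\hat P_1$. Together with (A.7), this gives
$$
\max_{\mathbb B_B}|\hat P_1F_0-\hat P_0F_1|\le C^mR^{-m/2}.
$$
For a good $\omega$, apply Lemma A.4 to $\phi(\zeta)=\gamma F(\zeta\omega)$ and $\psi(\zeta)=\hat P(\zeta\omega)$. We may take $d=c\tau$ and, by Cauchy's estimate, $D=C^m$. The resulting error is at most $C^mR^{-m/2}|\phi|$. Now fix $R$ so large that
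$$
|\hat P(\zeta\omega)-q(\zeta)\gamma F(\zeta\omega)|\le e^{-m}\gamma|F(\zeta\omega)|,\qquad|\zeta|<B. \tag{A.9}
$$
At $\zeta=0$ we have $\hat P_0(0)=\gamma F_0(0)=N$ and $\gamma|F(0)|\le2nN$. Hence $|q(0)-1|\le2ne^{-m}$.

*Step 3: the multiplier is nearly constant.* Define
$$
\Lambda(z)=1+\frac{|w\hat P(z)|^2}{N}+\log^+\frac{\sqrt N}{|wF(z)|\vee\tau}.
$$
For good $\omega$, (A.9) implies $|q|\le1+|\hat P|/(\gamma|F|)$, and so $\log^+|q(\zeta)|\le C\Lambda(\zeta\omega)$.

Let $\nu$ be the probability measure on $|\zeta|\le B$ with density proportional to $|\zeta|^{2p-2}$. Put $\bar\Lambda(\omega)=\int\Lambda(\zeta\omega)\,d\nu(\zeta)$. The function $\log^+|q|$ is subharmonic, and $\nu$ has density at least $c/B^2$ where $|\zeta|\ge B/4$. Average over discs of radius $B/4$ centred on $|\zeta|=B/2$, and apply the maximum principle. This gives
$$
\max_{|\zeta|\le B/2}|q(\zeta)|\le e^{C\bar\Lambda(\omega)}.
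$$

Now take $\omega=\mathbf z/|\mathbf z|$, which is uniform on the unit sphere. For an independent $\zeta\sim\nu$, the point $\zeta\omega$ is uniform on $\mathbb B_B$. So (A.8) and Lemma A.2 give $E[1_{\mathcal E}\bar\Lambda(\omega)]\le C$. This constant does not depend on $A$.

By Markov's inequality and Lemma A.1, $\omega$ is good and $\bar\Lambda(\omega)\le C/\delta$, except on a subset of $\mathcal E$ of probability at most $\delta/2+1/n$. Outside that subset, the Schwarz lemma gives
$$
|q(|\mathbf z|)-q(0)|\le2e^{C/\delta}\,\frac{2V}{B/2}=\frac{8e^{C/\delta}}{A\alpha^2}.
$$
Choose $A$ to make this at most $\delta/2$, and use (A.9). ∎

### A.4 Recovery of the records

Take $\delta=\alpha^{4p}$, and put $G=\gamma wF$ and $r_0=\alpha^{-p}\sqrt N$. Clipping is 1-Lipschitz, so $|\hat G-\operatorname{clip}G|\le\delta|G|$ outside the exceptional event of Proposition A.1. On that event the difference is at most $2r_0$. Moreover,
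$$
|G-\operatorname{clip}G|=(|G|-r_0)_+\le\gamma|\bar G|+\gamma^2|wF-\bar G|^2/r_0 .
$$
Combining these bounds with (A.4) and (A.5) gives
$$
E\big[1_{\mathcal E}\operatorname{avg}_{\mathbb B_{2V}}|\hat G-G|^2\big]\le C\big(\delta^2N+\delta r_0^2+N^2V^{-p}+N^2r_0^{-2}\big)\le CN\alpha^{2p}. \tag{A.10}
$$

In block coordinates the cells have side $s=\alpha/\rho$, so $sV=1/\alpha$. Define
$$
e_I(x)=1_I(x)-(2\pi)^{-p}\int_{|v|\le V}\chi_I(v)e^{\mathrm iv\cdot x}dv .
$$
The function $\chi_I$ is a product of one-dimensional factors, each bounded by $2/|v_j|$ and of squared norm $2\pi s$. Plancherel's theorem therefore gives $\|e_I\|_2^2\le Cs^{p-1}/V=C\alpha s^p$.

By (2.2), $\hat H_I-\gamma H_I=\operatorname{avg}_{|u-x_I|\le1}\{D_I'(u)-\gamma D_I(u)\}$, where
$$
\begin{aligned}
H_I&=\sum_{i:\,x_i\in I}(1,Y_i)\operatorname*{avg}_{|u-x_I|\le1}e^{-|u-x_i|^2/2},\\
D_I(u)&=\sum_i(1,Y_i)\,e^{-|u-x_i|^2/2}e_I(x_i),\\
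D_I'(u)&=(2\pi)^{-p}\int_{|v|\le V}(\hat G-G)(u+\mathrm iv)\chi_I(v)\,dv .
\end{aligned}
$$
The $\chi_I$ are orthogonal with squared norm $(2\pi s)^p$, and $ED_I(u)=(2\pi)^{-p}\int_{|v|>V}\bar G\chi_I\,dv$. Bessel's inequality and (A.4) give
$$
\sum_I|D_I'(u)|^2\le s^p\int_{|v|\le V}|\hat G-G|^2dv,\qquad \sum_I|ED_I(u)|^2\le Cs^pN^2=C\alpha^pN .
$$
Independence of the records gives $E|D_I-ED_I|^2\le CN\|e_I\|_2^2\le CN\alpha s^p$.

Each $u$ is within distance 1 of at most $Cs^{-p}$ cell centres, and only points with $|u|\le V$ occur. By Jensen's inequality and (A.10),
$$
E\Big[1_{\mathcal E}\sum_{I\text{ in the block}}|\hat H_I-\gamma H_I|^2\Big]\le C\big(s^pV^{2p}N\alpha^{2p}+V^pN\alpha\big)\le C\alpha NV^p .
$$
There are at most $C(hV)^{-p}$ kept blocks, so the sum over all of them is at most $C\alpha n$. Call a cell of a kept block *bad* if $|\hat H_I-\gamma H_I|>\alpha^{1/4}$. The expected number of bad cells, on $\mathcal E$, is at most $C\sqrt\alpha\,n$.

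An empty cell that is not bad produces no output. Suppose a cell that is not bad contains exactly one record, and that $|Y_i|\le\alpha^{-1/8}$. Then $\gamma H_I=t(1,Y_i)$ for some $t\ge c$. For small $\alpha$, this cell produces an entry with covariate error at most $\sqrt p\,\alpha n^{-1/p}$ and outcome error at most $C\alpha^{1/8}$. Match the record to this entry.

An unmatched record is either alone in a bad cell or falls in one of three groups.

- It shares its cell. The expected number of such records is at most $M\alpha^pn$.
- It has $|Y_i|>\alpha^{-1/8}$. The expected number is at most $M\sqrt\alpha\,n$.
- It lies outside the kept blocks, and hence within $4Bh$ of the boundary. By (A.1), the expected number is at most $CAn/\kappa\le\alpha n$ for large $\kappa$.

Every unmatched entry comes from a bad cell or from a cell containing an unmatched record. The expected total of unmatched records and entries, on $\mathcal E$, is therefore at most $C\sqrt\alpha\,n$. Choose $\alpha$ so small that the matched pairs are $\epsilon$-close and $C\sqrt\alpha/\epsilon\le\epsilon/2$. Markov's inequality and $P(\mathcal E^c)\le1/n$ give the stated success probability.

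### A.5 Running time

Work on $\mathcal E$; implied constants here may depend on $\epsilon$. There are $O(n)$ cells in the kept blocks. Step ii has $O(m^p)=O(n^2)$ unknowns and needs only $O(m)$ digits of each message entry.

The entries of its quadratic form can be computed to polynomially many digits by expanding $e^{-|u|^2}$ and integrating monomials over a ball. By the sub-mean value inequality and Cauchy's estimate, the coefficients of any $P$ are bounded by $C^m\|P\|_*$. The eigenvalues of the form therefore lie between $e^{-\operatorname{poly}(n)}$ and $e^{\operatorname{poly}(n)}$. So $\hat P$ can be computed to polynomially many digits in polynomial time.

For $z_0=u_0+\mathrm iv_0\in\mathbb B_{2V}$, the entire function $\hat P(z)e^{-u_0\cdot z+|u_0|^2/2}$ has modulus $|w\hat P(z)|e^{|u-u_0|^2/2}$. Cauchy's estimate on the unit ball about $z_0$, with (A.8), shows that $w\hat P$ has a polynomially bounded Lipschitz constant on $\mathbb B_{2V}$. The same holds for $\hat G$. Riemann sums with polynomially many nodes thus compute each $\hat H_I$ to within $1/n$, which does not affect Section A.4. ∎

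## B Proofs of Theorem 3.2 and Proposition 3.1

We distinguish two cases. In *Case 1*, $1/\Delta\le\sqrt b/h$, and so $|\mathcal T|\le Mn\kappa^p$.

In *Case 2*, $\sqrt b/h<1/\Delta\le h^{-2}$, and so $b<h^{-2}$. Poisson summation gives
$$
\sum_{j\in\mathbb Z^p}e^{-|y+10j|^2/(2h^2)}=\sum_{l\in\mathbb Z^p}\lambda_l\,e^{\pi\mathrm i\,l\cdot y/5},\qquad \lambda_l=\Big(\frac{\sqrt{2\pi}\,h}{10}\Big)^pe^{-\pi^2h^2|l|^2/50}.
$$
For $y\in[-1,1]^p$, the terms with $j\ne0$ sum to at most $Ce^{-40b}$. So do the $\lambda_l$ with $|l|>30\sqrt b/h$. Also $\sum_l\lambda_l\le C$.

Hence there is a fixed family $\Phi$ of at most $Cn\kappa^p$ sines and cosines with the following property. For each $t\in\mathcal T$, the kernel $x\mapsto e^{-|x-t|^2/(2h^2)}$ is within $Ce^{-40b}$, uniformly on the cube, of a linear combination of $\Phi$ whose coefficients have absolute sum at most $C$.

We also use that $n\le e^b$, that $|\mathcal T|\le Mn^2$, and that on $\mathcal E$ every denominator of $\hat\mu$ is at least $cN$.

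**Proof of Theorem 3.2.** Write $\hat\mu=LY$, where the matrix $L$ depends only on the covariates. In Case 1, let $\Pi$ be the orthogonal projection onto the row space of $L$. In Case 2, let it project onto the span of the vectors $(\varphi(X_i))_{i\le n}$, $\varphi\in\Phi$. In both cases its rank is at most $Cn\kappa^p$, so exchangeability gives $E\Pi_{ii}\le C\kappa^p$.

Let $\mu^\circ=L(\boldsymbol\mu+\sigma\Pi\xi)$, where $\boldsymbol\mu=(\mu(X_i))_i$. In Case 1, $\mu^\circ=\hat\mu$. In Case 2, on $\mathcal E$, each row of $L$ is within $C\sqrt n\,e^{-40b}$ of the range of $\Pi$, and $\sigma|\xi|\le2n^{3/2}$. Hence $\max_{\mathcal T}|\mu^\circ-\hat\mu|\le e^{-30b}$.

Given the covariates, $\hat\mu(t)$ is Gaussian with standard deviation at least $\sigma/\sqrt n$, because its weights sum to one. The probability that it lies within $e^{-30b}$ of a jump of the rounding map is at most $Ce^{-30b}(2^b+\sqrt n)$. By a union bound, $\tilde\mu$ equals the rounding of $\mu^\circ$ with probability at least $1-2/n$.

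The rounding of $\mu^\circ$ is a function of $(X_{1:n},\Pi\xi)$. Given the covariates, the mutual information between $\xi_i$ and $\Pi\xi$ is $-\frac12\log(1-\Pi_{ii})$. Use Pinsker's inequality when $\Pi_{ii}\le1/2$, and the trivial bound otherwise. The conditional total variation distance between $(\Pi\xi,\xi_i)$ and $(\Pi\xi,\xi_i')$ is then at most $\sqrt{2\Pi_{ii}}$. Taking expectations bounds the distance in the theorem by $C\kappa^{p/2}+4/n$. Since $\kappa^p\ge1/n$, the first claim follows.

For the second claim, we may assume the list has at most $2n$ entries. Call $i$ *isolated* if no other covariate is within $2\epsilon n^{-1/p}$ of $X_i$. The expected number of indices that are not isolated is at most $C\epsilon^pn$.

Each entry lies within $\epsilon n^{-1/p}$ of at most one isolated covariate. The fresh outcomes have bounded densities given the list and the covariates. So the expected number of isolated $i$ for which some entry is $\epsilon$-close to $(X_i,Y_i')$ is at most $C\epsilon n$. By the first claim, replacing $Y_i'$ with $Y_i$ adds at most $C\kappa^{p/2}$ to each of the $n$ probabilities. An $\epsilon$-reconstruction matches at least $n/2$ records, and Markov's inequality completes the proof. ∎

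**Proof of Proposition 3.1.** Define a statistic $S$ as follows. In Case 1, list the values $\hat\mu(t)$. In Case 2, list the sums $\sum_i(1,Y_i)\varphi(X_i)$, $\varphi\in\Phi$. Round every entry to a multiple of $e^{-40b}$, and set $S=0$ outside $\mathcal E$.

The entries are bounded by $2n^2$, so $S$ has entropy at most $Cbn\kappa^p$. Independence gives $\sum_iI(Z_i;S)\le H(S)$, and symmetry gives $I(Z_i;S)\le Cb\kappa^p$. By Pinsker's inequality, the distance between $(S,Z_i)$ and $(S,Z')$ is at most $C\sqrt b\,\kappa^{p/2}$.

On $\mathcal E$, the statistic $S$ determines every $\hat\mu(t)$ to within $Cn^3e^{-40b}\le e^{-30b}$. Because $U$ is uniform, rounding these approximations reproduces $\tilde\mu$ except with probability at most $|\mathcal T|2^be^{-30b}+1/n\le2/n$. Since $U$ is independent of the data, the result follows from data processing. ∎

## C Proof of Corollary 3.1

We have $N\gtrsim n^{(4-p\beta)/(p+4)}$, so the bandwidth condition of Assumption 3.2 holds for large $n$. Substitution gives
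$$
\kappa\asymp\min\big\{(K/K_*)^{2/(p+4)},\ (b/b_*)^{1/2}\big\}.
$$
Part 2 follows from Theorem 3.2. For part 1, apply Theorem 3.1 to both messages, using the same cells and letting $\epsilon\to0$ sufficiently slowly. Section A.4 matches records to their own cells, so the two lists can be joined cell by cell.

For part 3, $b\kappa^p\le b^{1+p/2}/N\to0$. With equal weights, BCL's fused estimator minimizes
$$
\sum_{k=1}^K\Big\{\tfrac12|u_k-\hat\mu_k|^2+\tilde\lambda|u_k-u_0|\Big\}
$$
over $u_0,\dots,u_K\in\mathbb R^{\mathcal T}$. It is the proximal map of the convex function $\tilde\lambda\min_{u_0}\sum_k|u_k-u_0|$, and is therefore 1-Lipschitz in $(\hat\mu_1,\dots,\hat\mu_K)$. Since $K\le n^2$, rounding changes it by at most $2^{-b}\sqrt{K|\mathcal T|}\le\sqrt M\,n^{-4}\le1/(nK)$. ∎
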